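# Beyond OneBatchPAM: Optimal Batch Sizes for K-Medoids Without a Gap Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many dissimilarities are needed to find a local optimum of the $k$-medoids objective. OneBatchPAM is known to follow FasterPAM with a batch of size $\mathcal O(D^2\Delta^{-2}\log n)$, where $D$ is the largest dissimilarity and $\Delta$ is a gap between objectives that may be zero. We remove the gap and ask for medoids that no swap improves by more than a chosen tolerance $\epsilon\le D/k$. We prove that OneBatchPAM needs a batch of size $\Theta(D^2\epsilon^{-2}\log n)$ for this task, and that the best possible single batch is $k$ times smaller. We then give an efficient local search, OwnBatchPAM, that computes $\mathcal O(D^2k^{-1}\epsilon^{-2}\log(D/\epsilon))$ dissimilarities per data point, independently of $n$. This is optimal whenever $D/\epsilon$ is polynomial in $k$. The upper bounds hold for arbitrary bounded dissimilarities, and the lower bounds already hold for metrics.

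## 1 Introduction

Given $n$ points and a dissimilarity function, the $k$-medoids problem asks for $k$ of the points such that the average dissimilarity from a point to its closest representative is small. The usual solvers are PAM (Kaufman and Rousseeuw 1990) and FasterPAM (Schubert and Rousseeuw 2021). They exchange a medoid for another point until no such swap helps. For a non-metric dissimilarity, this local optimality is what their swap phase guarantees. It costs of order $n^2$ dissimilarity computations.

OneBatchPAM (de Mathelin et al. 2025) keeps all $n$ points as candidates but scores the swaps on one uniform batch of size $m$, which lowers the cost to $nm$. Its main theorem states that it returns the medoids of FasterPAM with probability $1-\delta$ if

$$m\ \ge\ \frac{4D^2}{\Delta^2}\log\frac{2Tn}{\delta}.\tag{1}$$

Here $T$ is the number of swaps, and $\Delta$ is the smallest absolute change in objective that a swap can cause at any medoid set visited by FasterPAM.

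The user neither knows nor controls $\Delta$. One duplicate of a medoid gives $\Delta=0$, and the theorem then says nothing about the output. Moreover, $\Delta\le D/k$ whenever FasterPAM is run to convergence, so (1) is never smaller than $4k^2\log(2Tn/\delta)$. The gap matters in the proof because it keeps the search on a path that does not depend on the batch. Without it, the search can overfit.

In this paper, we replace the gap by a tolerance $\epsilon$ chosen by the user, and we obtain four results.

- OneBatchPAM reaches an $\epsilon$-local optimum with a batch of the order of (1), with $\epsilon$ in place of $\Delta$ (Theorem 1).
- A single batch $k$ times smaller is enough if the medoids are drawn from a Gibbs distribution (Theorem 2). We do not know how to attain this batch size in polynomial time.
- Giving each candidate its own batch saves the same factor $k$, removes the factor $\log n$, and takes time linear in $n$ (Theorem 3). When $\epsilon<\Delta$, this algorithm also returns exactly the medoids of FasterPAM.
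- The first two bounds are tight up to constants, and so is the third when $D/\epsilon$ is polynomial in $k/\delta$ (Theorem 5).

## 2 Related Works

### 2.1 Local search from samples

Besides OneBatchPAM, the closest methods are BanditPAM and BanditPAM++ (Tiwari et al. 2020, 2023). They treat each swap as a best-arm problem, and the latter caches dissimilarities across swaps. Their bounds also depend on gaps, and they become quadratic in $n$ when many candidates are nearly tied.

The goal of finding an $\epsilon$-local optimum from samples goes back to PALO (Greiner 1996), which draws new samples at each step. Benadè, Das, and Lavastida (2026) study the regret of local search under bandit feedback, including for $k$-medians. For a single approximate best-arm problem, the factor $\log n$ can be avoided (Even-Dar, Mannor, and Mansour 2006), for instance with tests of geometrically growing size (Assadi and Wang 2020). OwnBatchPAM uses tests of this kind and reuses their samples across all swaps.

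### 2.2 Subsampling and coresets

A uniform batch of size $\mathcal O(kD^2\epsilon^{-2}\log n)$ estimates the objective of every medoid set within $\epsilon/2$, so its local optima are $\epsilon$-local optima of the data. This uniform convergence argument underlies the sublinear algorithms of Mishra, Oblinger, and Pitt (2001). Czumaj and Sohler (2007) and Huang, Jiang, and Lou (2023) give refinements aimed at the approximation ratio.

In metric spaces, coresets achieve relative error $\gamma$ with $\mathcal O(k\gamma^{-2}\log n)$ points (Feldman and Langberg 2011), and this is optimal (Cohen-Addad et al. 2022). Our batches can be smaller because they only have to evaluate the best swap of each candidate.

### 2.3 Reusing a sample

Differential privacy limits overfitting when one sample answers adaptively chosen questions (Dwork et al. 2015). The general bounds pay a factor $\sqrt T$ for $T$ selection steps (Bassily et al. 2016). Gupta et al. (2010) make $k$-medians local search private by applying the exponential mechanism (McSherry and Talwar 2007) at each swap.

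Theorem 2 applies this mechanism once, to the whole medoid set, and uses the conditioning argument of Dwork et al. Theorem 3 borrows the idea that negative answers to a threshold test reveal little about a sample (Dwork et al. 2015; Blum and Hardt 2015).

## 3 From OneBatchPAM to OwnBatchPAM

### 3.1 Notations

Let $\mathcal X_n$ be a set of $n>k\ge1$ points with a dissimilarity $d:\mathcal X_n^2\to[0,D]$. We assume neither symmetry nor the triangle inequality. One evaluation of $d$ takes time $\mathcal O(p)$. We write $d(z,\mathcal M)=\min_{x\in\mathcal M}d(z,x)$.

For a medoid set $\mathcal M$ of size $k$, a medoid $x\in\mathcal M$ and a candidate $y\notin\mathcal M$, let $\mathcal M^{x,y}=(\mathcal M\setminus\{x\})\cup\{y\}$. For a distribution $Q$ on $\mathcal X_n$, let $Qf$ be the mean of $f$, and define

$$\mathcal L_Q(\mathcal M)=Q\,d(\cdot,\mathcal M),\qquad G_Q(\mathcal M,y)=\max_{x\in\mathcal M}\big(\mathcal L_Q(\mathcal M)-\mathcal L_Q(\mathcal M^{x,y})\big).$$

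We call $G_Q(\mathcal M,y)$ the *gain* of $y$, and a maximizer $x$ a *best removal*. We write $\mathcal L$ and $G$ for the uniform distribution $P$. A *batch* consists of $m$ independent draws from $P$. We write $\widehat{\mathcal L}$ and $\widehat G$ for its empirical distribution $\widehat P$.

A set $\mathcal M$ is an **$\epsilon$-local optimum** if $G(\mathcal M,y)\le\epsilon$ for all $y\notin\mathcal M$. Throughout, $0<\epsilon\le D/k$, $0<\delta<1$, and $C$ is a sufficiently large absolute constant.

### 3.2 FasterPAM and OneBatchPAM

FasterPAM visits the candidates cyclically and swaps $y$ with its best removal when $G(\mathcal M,y)>0$. OneBatchPAM, by which we always mean the uniform variant, does the same with $\widehat G$.

As in Schubert and Rousseeuw (2021), we split a swap into an insertion and a removal:

$$a(z)=d(z,\mathcal M)-d(z,\mathcal M\cup\{y\}),\qquad b_x(z)=d(z,\mathcal M^{x,y})-d(z,\mathcal M\cup\{y\}).$$

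These functions take values in $[0,D]$, and $\mathcal L_Q(\mathcal M)-\mathcal L_Q(\mathcal M^{x,y})=Qa-Qb_x$. We have $b_x(z)>0$ only if $x$ is the unique closest element of $\mathcal M\cup\{y\}$ to $z$. Hence $\sum_x b_x\le D$, and for every $Q$,

$$\min_{x\in\mathcal M}Qb_x\le D/k.\tag{2}$$

This averaging step is familiar from reverse greedy (Chrobak, Kenyon, and Young 2006). It shows that $-D/k\le G(\mathcal M,y)\le0$ at a local optimum, which proves the claim $\Delta\le D/k$. We use it mainly to bound variances.

**Theorem 1.** *Suppose that*

$$m\ \ge\ C\,\frac{D^2}{\epsilon^2}\log\frac{2n}{\delta}.$$

*With probability at least $1-\delta$, OneBatchPAM run to convergence from any initialization returns an $\epsilon$-local optimum. The same holds if it only accepts swaps with $\widehat G\ge\epsilon/2$. In that case it makes at most $2D/\epsilon$ swaps, and each of them decreases $\mathcal L$.*

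*Proof.* By (2), the terms that decide a close comparison have variance $\mathcal O(D^2/k)$. This factor $1/k$ cancels the factor $k$ from a union bound over all medoid sets. The details are in Appendix C. ∎

### 3.3 The optimal single batch

The union bound above cannot be avoided for OneBatchPAM, because its $k$ medoids can all overfit the same small region (Appendix E). A randomized choice of medoids prevents this.

**Theorem 2.** *Let $\beta=\frac2\epsilon\log\frac{2n^2}{\delta}$, and draw a batch of size*

$$m\ \ge\ C\,\frac{D^2}{k\,\epsilon^2}\log\frac{2n}{\delta}.$$

*Draw a set $\mathcal M$ of size $k$ with probability proportional to $\exp(-\beta\widehat{\mathcal L}(\mathcal M))$. Then $\mathcal M$ is an $\epsilon$-local optimum with probability at least $1-\delta$.*

*Proof.* A set has fewer than $n^2$ neighbors, so this $\beta$, which does not grow with $k$, gives approximate local optimality on the batch. It is also small enough that the batch remains nearly uniform when we condition on the output. The details are in Appendix C. ∎

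### 3.4 OwnBatchPAM

OwnBatchPAM also starts from a table of $nm$ dissimilarities, but each candidate is compared with its own independent batch. A candidate keeps this batch across swaps as long as its estimated gain is below a threshold. When it reaches the threshold, it is tested on a batch eight times larger, and so on up to the whole dataset. It is swapped in only if its exact gain is at least $\epsilon/4$. Appendix A gives the pseudo-code.

**Theorem 3.** *Suppose that*

$$m\ \ge\ C\,\frac{D^2}{k\,\epsilon^2}\log\frac{2D}{\epsilon\delta}.$$

*OwnBatchPAM makes $T\le4D/\epsilon$ swaps. Each uses an exact best removal and decreases $\mathcal L$ by at least $\epsilon/4$. With probability at least $1-\delta$, both of the following hold.*

1. *Every candidate whose gain exceeds $\epsilon$ when it is visited is swapped in. In particular, the output is an $\epsilon$-local optimum.*
2. *At most $3nm$ dissimilarities are computed, the memory is $\mathcal O(nm)$, and the running time is $\mathcal O((p+T)nm)$.*

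*Proof.* A batch has no influence on the search until it first reports a large gain, and it is then discarded. This removes the union bound over medoid sets. Few candidates are ever visited with a large gain, since such a visit usually causes a swap. This removes the union bound over candidates. The details are in Appendix D. ∎

The setting of (1) is a special case.

**Corollary 4.** *Let $0<\epsilon<\Delta$, and let $m$ be as in Theorem 3. Give OwnBatchPAM the same initialization, visiting order and tie-breaking as FasterPAM run to convergence. With probability at least $1-\delta$, the two algorithms make the same swaps.*

Whenever (1) is smaller than $n$, we have $D/\Delta\le\sqrt n$. Taking $\epsilon=\Delta/2$ then improves the time and memory bounds that follow from (1) by a factor of order at least $k$.

### 3.5 Lower bounds

In the next theorem, algorithms access the data only by evaluating $d$.

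**Theorem 5.** *There are absolute constants $c,c'>0$ such that the following holds for $\epsilon\le cD/k$, $n\ge(D/\epsilon)^6$ and $1/n\le\delta\le1/20$. Consider an algorithm that returns an $\epsilon$-local optimum with probability at least $1-\delta$ on every $n$-point metric of diameter at most $D$.*

*(a) If it only reads distances that involve one of $m$ selected points, even adaptively selected ones, then $m\ge c'\frac{D^2}{k\epsilon^2}\log n$.*

*(b) Whatever distances it reads, their expected number is at least $c'n\frac{D^2}{k\epsilon^2}\log\frac k\delta$ on some instance.*

*(c) If it is OneBatchPAM run to convergence, with any initialization and visiting order, then $m\ge c'\frac{D^2}{\epsilon^2}\log n$.*

*Proof.* For (a) and (b), we hide slightly better candidates that every $\epsilon$-local optimum must contain. For (c), we build a metric on which every local optimum of the batch overfits. The details are in Appendix E. ∎

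Table 1 compares these results with what earlier techniques give for the same task.

| Method | Dissimilarities per point | At $\epsilon=\Theta(D/k)$ |
|---|---|---|
| OneBatchPAM, bound (1) | $D^2\Delta^{-2}\log(Tn)$ | no bound if $\Delta=0$ |
| Uniform convergence | $kD^2\epsilon^{-2}\log n$ | $k^3\log n$ |
| New batch at each swap | $TD^2\epsilon^{-2}\log(Tn)$ | $k^3\log n$ |
| Private selection at each swap | $\sqrt T\,D^2\epsilon^{-2}\,\mathrm{polylog}\,n$ | $k^{5/2}\,\mathrm{polylog}\,n$ |
| **OneBatchPAM (Theorem 1)** | $D^2\epsilon^{-2}\log n$ | $k^2\log n$ |
| **Best single batch (Theorem 2)** | $k^{-1}D^2\epsilon^{-2}\log n$ | $k\log n$ |
| **OwnBatchPAM (Theorem 3)** | $k^{-1}D^2\epsilon^{-2}\log(D/\epsilon)$ | $k\log k$ |

*Table 1: Cost of reaching an $\epsilon$-local optimum, up to constants, for fixed $\delta$. The last column uses $T=\mathcal O(D/\epsilon)$.*

**How should $\epsilon$ be chosen?** For a metric, the analysis of Arya et al. (2004) exhibits $k$ swaps whose gains add up to at least $\mathcal L(\mathcal M)-5\,\mathrm{OPT}$. An $\epsilon$-local optimum therefore satisfies $\mathcal L(\mathcal M)\le5\,\mathrm{OPT}+k\epsilon$. This is informative when $\epsilon$ is a small multiple of $D/k$, the regime of the last column.

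**What if $D/k<\epsilon\le D$?** Run the algorithm with $k'=\min(k,\lceil2D/\epsilon\rceil)$ medoids and tolerance $D/k'$. If $k'<k$, then (2) gives $Pa\le2D/k'\le\epsilon$ for every candidate. Adding $k-k'$ arbitrary medoids can only decrease $a$, so the result is an $\epsilon$-local optimum.

## 4 Discussion and Limitations

**Running time with a single batch.** Theorem 2 computes only $nm$ dissimilarities, but drawing $\mathcal M$ by enumeration takes time $n^{\mathcal O(k)}$. OwnBatchPAM is efficient, but it uses several batches and computes some dissimilarities during the search.

**The remaining logarithm.** Theorems 3 and 5(b) contain $\log(D/\epsilon\delta)$ and $\log(k/\delta)$ respectively. They match when $D/\epsilon\le(k/\delta)^{\mathcal O(1)}$. We do not close the gap when $k$ and $\delta$ are fixed and $\epsilon$ tends to zero.

**Comparison to coresets.** Like (1), our bounds scale with $D$. On metric data with distant outliers, coresets may be preferable because their error scales with the objective. Also, if one only wants the inequality $\mathcal L\le5\,\mathrm{OPT}+k\epsilon$, uniform convergence already gives it at the batch size of Theorem 2. Our results concern the stronger guarantee on every swap, which remains meaningful without the triangle inequality.

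**Constants.** This work is theoretical. We have not optimized the constants, and we report no experiments.

## 5 Conclusion and Perspectives

Sampled local search for $k$-medoids needs no gap assumption. OneBatchPAM keeps its batch size when the gap is replaced by a tolerance, but this size is a factor $k$ above the optimum for a single batch. One batch per candidate saves this factor efficiently and makes the cost per point independent of $n$. The main open question is whether a polynomial-time algorithm can attain Theorem 2 with one shared batch.

## Appendix A. Algorithm

Let $m_j=8^jm$, and let $J$ be the least $j\ge0$ with $m_j\ge n$. For each point $y$ and each $j<J$, let $S_{y,j}$ be an independent batch of size $m_j$, drawn when first needed, and set $\tau_j=\epsilon/4+2^{-j-1}\epsilon$. At the last level, set $S_{y,J}=\mathcal X_n$ and $\tau_J=\epsilon/4$.

*Test $(y,j)$ passes at $\mathcal M$* if the gain of $y$ computed on $S_{y,j}$ is at least $\tau_j$. To *load* $(y,j)$ is to compute and store $d(z,y)$ for all $z\in S_{y,j}$.

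**Algorithm 1: OwnBatchPAM**

1. Take any initial set $\mathcal M$ of size $k$. Set $j(y)=J$ for $y\in\mathcal M$ and $j(y)=0$ otherwise. Load $(y,j(y))$ for every $y$.
2. Visit the non-medoids $y$ in cyclic order. At each visit:
   - While $j(y)<J$ and test $(y,j(y))$ passes, increase $j(y)$ by one and load $(y,j(y))$.
   - If $j(y)=J$ and test $(y,J)$ passes, swap $y$ with its exact best removal.
3. Return $\mathcal M$ once every non-medoid has been visited since $\mathcal M$ last changed.

Levels never decrease. Every medoid has level $J$, so the dissimilarities from all points to the current medoids are always available.

## Appendix B. Accuracy of a Batch

In all proofs we rescale so that $D=1$. Write $[u]=\min(u,2/k)$. For $0<\eta\le1/k$, a batch is **$\eta$-accurate at $(\mathcal M,y)$** if

$$\big|[\widehat Pf]-[Pf]\big|\le\eta/2\qquad\text{for all }f\in\{a\}\cup\{b_x:x\in\mathcal M\}.$$

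**Lemma 6.** *Let the batch be $\eta$-accurate at $(\mathcal M,y)$, let $0\le t\le1/k$, and let $(Q,Q')$ be $(P,\widehat P)$ or $(\widehat P,P)$. If $G_Q(\mathcal M,y)\ge t$ and $x$ is a best removal under $Q$, then*

$$G_{Q'}(\mathcal M,y)\ \ge\ Q'a-Q'b_x\ \ge\ t-\eta.$$

*Proof.* A best removal minimizes $Qb_x$, so $Qb_x\le1/k$ by (2). Thus $[Q'b_x]\le Qb_x+\eta/2<2/k$. The truncation is therefore inactive, and $Q'b_x\le Qb_x+\eta/2$.

Both $Qa$ and $2/k$ are at least $Qb_x+t$. Hence $Q'a\ge[Qa]-\eta/2\ge Qb_x+t-\eta/2$. Subtracting the two bounds proves the lemma. ∎

**Lemma 7.** *Fix $(\mathcal M,y)$ and $0<\eta\le1/k$. Let $z_1,\dots,z_m$ be random points. Suppose that the law of each $z_i$ given the previous points has a density in $[1-k\eta/8,\,1+k\eta/8]$ with respect to $P$. Then these points fail to be $\eta$-accurate at $(\mathcal M,y)$ with probability at most $2(k+1)e^{-mk\eta^2/80}$.*

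*Proof.* Let $f$ take values in $[0,1]$. By convexity,

$$\mathbb E[e^{\lambda f(z_i)}\mid z_{<i}]\le\exp\big((e^\lambda-1)\,\mathbb E[f(z_i)\mid z_{<i}]\big).$$

The usual Chernoff bounds therefore apply. If the conditional means are all at most $\mu_+$, or all at least $\mu_->0$, then respectively

$$\mathbb P(\widehat Pf\ge\mu_++u)\le e^{-mu^2/(2\mu_++u)},\qquad \mathbb P(\widehat Pf\le\mu_--u)\le e^{-mu^2/(2\mu_-)}.$$

Put $\mu=[Pf]$ and $u=\eta/4$, and note that $\mu k\eta/8\le u$.

The event $[\widehat Pf]>\mu+2u$ is possible only if $\mu=Pf$. We may then take $\mu_+=\mu+u$, for which $2\mu_++u\le5/k$.

The event $[\widehat Pf]<\mu-2u$ is possible only if $\mu>2u$, and it implies $\widehat Pf<\mu-2u$. We may then take $\mu_-=\mu-u\le2/k$.

Each event thus has probability at most $e^{-mk\eta^2/80}$. A union bound over the $k+1$ functions finishes the proof. ∎

## Appendix C. Proofs of Theorems 1 and 2

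**Proof of Theorem 1.** Apply Lemma 7 with $\eta=\epsilon/3$ to every pair $(\mathcal M,y)$. If $m\ge2160\,\epsilon^{-2}\log(2n/\delta)$, the total failure probability is at most

$$2n^{k+2}e^{-mk\epsilon^2/720}\le2n^{k+2}\Big(\frac{\delta}{2n}\Big)^{3k}\le\delta.$$

Assume that the batch is accurate at every pair. By Lemma 6, $G(\mathcal M,y)>\epsilon$ implies $\widehat G(\mathcal M,y)\ge2\epsilon/3$. Neither version of the algorithm can stop at such a set.

By the same lemma, a swap chosen with $\widehat G\ge\epsilon/2$ decreases $\mathcal L$ by at least $\epsilon/6$. It also decreases $\widehat{\mathcal L}\in[0,1]$ by at least $\epsilon/2$, so the second version makes at most $2/\epsilon$ swaps. ∎

**Proof of Theorem 2.** Assume $m\ge640\,k^{-1}\epsilon^{-2}\log(2n/\delta)$. Let $S=(z_1,\dots,z_m)$ be the batch, and let $\pi_S$ be the law of the output given $S$.

*Local optimality on the batch.* Let $\mathcal B$ be the family of sets $\mathcal M$ with $\widehat G(\mathcal M,y)\ge\epsilon/2$ for some $y$. For each $\mathcal M\in\mathcal B$, choose a set $\sigma(\mathcal M)$, one swap away, that achieves this decrease. Then $\pi_S(\mathcal M)\le e^{-\beta\epsilon/2}\pi_S(\sigma(\mathcal M))$. Every set has at most $k(n-k)\le n^2$ preimages under $\sigma$. Summing gives, for every $S$,

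$$\pi_S(\mathcal B)\le n^2e^{-\beta\epsilon/2}=\delta/2.$$

*The batch given the output.* Replacing one batch point changes every value of $\widehat{\mathcal L}$ by at most $1/m$. It therefore changes $\pi_S(\mathcal M)$ by a factor of at most $e^{2\beta/m}$.

Fix $\mathcal M$ and $z_1,\dots,z_{i-1}$, and set $w(z)=\mathbb E[\pi_S(\mathcal M)\mid z_1,\dots,z_{i-1},\,z_i=z]$. Then $w(z)\le e^{2\beta/m}w(z')$ for all $z,z'$. By Bayes' rule, the law of $z_i$ given the previous points and the output $\mathcal M$ has density $w/Pw$ with respect to $P$. This density lies in $[e^{-2\beta/m},e^{2\beta/m}]$. Our choice of $m$ gives $2\beta/m\le k\epsilon/32$, so the density lies in $[1-k\epsilon/16,\,1+k\epsilon/16]$.

*Conclusion.* Conditionally on the output $\mathcal M$, Lemma 7 applies with $\eta=\epsilon/2$. The batch is therefore $\eta$-accurate at $(\mathcal M,y)$ for all $y$, except with probability $2n^2e^{-mk\epsilon^2/320}\le\delta/2$.

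With probability at least $1-\delta$, this accuracy holds and $\mathcal M\notin\mathcal B$. By Lemma 6, a candidate with $G(\mathcal M,y)>\epsilon$ would then have $\widehat G(\mathcal M,y)\ge\epsilon/2$, a contradiction. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 4

Every swap follows an exact test, so it decreases $\mathcal L$ by at least $\epsilon/4$. Whatever the other tests answer, a run makes at most $4/\epsilon$ swaps and holds at most $H=5/\epsilon$ medoid sets. If $J=0$, all tests are exact and $n^2\le nm$, so the theorem is immediate. Assume $J\ge1$, and regard all batches as drawn in advance.

**Step 1: blind runs.** For $j<J$, the *$(y,j)$-blind run* is the run, on the same batches, in which test $(y,j)$ is forced to fail. It reads none of the batches $S_{y,j'}$ with $j\le j'<J$.

The real run agrees with the blind run until test $(y,j)$ first passes, and it never applies this test afterwards. Hence, whenever the real run applies test $(y,j)$ at a set $\mathcal M$, the blind run also applies it at $\mathcal M$.

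Let $\eta_j=2^{-j-3}\epsilon$. Let $B_{y,j}$ be the event that $S_{y,j}$ is not $\eta_j$-accurate at $(\mathcal M,y)$ for some set $\mathcal M\not\ni y$ held by the $(y,j)$-blind run. Set $B_{y,J}=\emptyset$.

Put $\Lambda=mk\epsilon^2/5120$. For $C$ large enough, $\Lambda\ge3\log(11/(\epsilon\delta))$. Since $m_jk\eta_j^2/80=2^j\Lambda$ and $k+1\le2/\epsilon$, Lemma 7 gives

$$\mathbb P\big(B_{y,j}\mid\text{all batches except }S_{y,j}\big)\le2H(k+1)e^{-2^j\Lambda}\le\xi_j:=20\,\epsilon^{-2}e^{-2^j\Lambda}.\tag{3}$$

Using $2^j\ge j+1$, we get

$$\Xi:=\sum_{j\ge0}8^j\xi_j\le40\,\epsilon^{-2}e^{-\Lambda}\le\frac{\epsilon\delta}{28}.$$

**Step 2: consequences of accuracy.** Suppose that the real run applies test $(y,j)$ at $\mathcal M$, with $j<J$, and that $B_{y,j}$ does not occur. By Lemma 6, the test passes if $G(\mathcal M,y)\ge\tau_j+\eta_j$, and it passes only if $G(\mathcal M,y)\ge\tau_j-\eta_j$.

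The thresholds satisfy $\tau_j+\eta_j<\epsilon$ and $\tau_j-\eta_j\ge\tau_{j+1}+\eta_{j+1}$. This yields two facts about the real run.

- **(F1)** Outside $B_{y,j}$, test $(y,j)$ passes whenever it is applied with $G(\mathcal M,y)>\epsilon$.
- **(F2)** Outside $B_{y,j}\cup B_{y,j+1}$, if test $(y,j)$ passes, then test $(y,j+1)$ passes in the same visit.

**Step 3: no large gain is missed.** For $j<J$, let $E_{y,j}$ be the event that the $(y,j)$-blind run applies test $(y,j)$ at some set with $G(\mathcal M,y)>\epsilon$. For $j\le j'<J$, this event does not depend on $S_{y,j'}$. By (3),

$$\mathbb P(E_{y,j}\cap B_{y,j'})\le\xi_{j'}\,\mathbb P(E_{y,j}).\tag{4}$$

Suppose that $E_{y,j}$ occurs and that no $B_{y,j'}$ with $j'\ge j$ does. Then test $(y,j)$ passes at some point of the real run. Otherwise the two runs would coincide, contradicting (F1). By (F2), the visit in which it passes ends with $y$ swapped in. Therefore

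$$\mathbb P(y\text{ is swapped in during the real run})\ge(1-\Xi)\,\mathbb P(E_{y,j})\ge\tfrac12\mathbb P(E_{y,j}).$$

At most $H$ points are swapped in, so $\sum_y\mathbb P(E_{y,j})\le2H$ for each $j$.

If the real run visits a candidate $y$ with gain above $\epsilon$ and does not swap it in, then some test $(y,j)$ with $j<J$ fails at that visit. By Step 1 and (F1), $E_{y,j}\cap B_{y,j}$ occurs. By (4), the probability that this happens for some $(y,j)$ is at most

$$\sum_j\xi_j\sum_y\mathbb P(E_{y,j})\le2H\,\Xi.$$

**Step 4: cost.** The initialization computes at most $nk+nm$ dissimilarities. A visit that raises the level of $y$ to a final value $j$ computes at most $\sum_{i\le j}\min(m_i,n)\le\min(2m_j,3n)$ more. Visits that end in a swap therefore cost at most $3nH$ in total.

Now consider a visit that raises the level of $y$ to $j$ and ends without a swap. Test $(y,j-1)$ passed and test $(y,j)$ failed, so $B_{y,j-1}\cup B_{y,j}$ occurs by (F2). Each pair $(y,j)$ arises in at most one such visit. The total cost $W$ of these visits thus satisfies

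$$W\le\sum_y\sum_{j<J}(2m_j+2m_{j+1})\mathbf 1_{B_{y,j}},\qquad\mathbb EW\le18\,nm\,\Xi.$$

By Markov's inequality, $W\le nm$ except with probability $18\,\Xi$. Since $k+3H\le16/\epsilon\le m$, the total is then at most $3nm$. The failure probabilities of Steps 3 and 4 add up to $(2H+18)\Xi\le28\,\Xi/\epsilon\le\delta$.

After each swap, the two closest medoids of every point can be recomputed in time $\mathcal O(nk)$. Given these, a test on $m'$ points takes time $\mathcal O(m'+k)$, because each point contributes to $a$ and to at most one $b_x$. Each candidate is visited at most once per medoid set, so each set costs time $\mathcal O(nm)$. This proves Theorem 3. ∎

**Proof of Corollary 4.** At a set visited by FasterPAM, every candidate has either $G\ge\Delta>\epsilon$ or $G<0$. On the event of Theorem 3, both algorithms accept candidates of the first kind, with the same removal, and reject the others. Induction on the visits gives the result. ∎

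## Appendix E. Proof of Theorem 5

All dissimilarities below are symmetric, vanish on the diagonal and otherwise lie in $[1/2,1]$, so they are metrics. The assumptions give $k\le1/\epsilon\le n^{1/6}$ and $n\ge c^{-6}$. By taking $c$ small, we may therefore assume that $n$ is large.

### E.1 A planted instance

We use a random bipartite metric, as do Cohen-Addad et al. (2022) for coresets. Split the points into $N=\lfloor n/2\rfloor$ *sites* and $n-N$ *clients*. Two sites are at distance $1/2$, and two clients are at distance $1$.

Let $q_1=1/(2k)$ and $q_0=q_1-20\epsilon\ge1/(4k)$. Given a set $R$ of at most $k$ sites, put $q(x)=q_1$ for $x\in R$ and $q(x)=q_0$ for the other sites. Each site $x$ *covers* each client independently with probability $q(x)$. Their distance is $1/2$ if it does, and $1$ otherwise. Let $\mathbb P_R$ be the joint law of this instance and of the run.

We claim that the output $\mathcal M$ satisfies

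$$\mathbb P_R(R\subseteq\mathcal M)\ge1-2\delta.\tag{5}$$

Let $u(\mathcal M)=\prod(1-q(x))$, the product being over the sites of $\mathcal M$. By Hoeffding's inequality, the fraction of uncovered clients is within $\epsilon$ of $u(\mathcal M)$ for every medoid set, except with probability $2n^ke^{-n\epsilon^2}\le1/n\le\delta$.

Assume this event, and suppose that $y\in R\setminus\mathcal M$. Since $|R|\le k$, there is some $x\in\mathcal M\setminus R$. Whether $x$ is a site or a client,

$$u(\mathcal M)-u(\mathcal M^{x,y})\ge20\epsilon\,(1-q_1)^{k-1}\ge10\epsilon.$$

Count the distance of a point to itself as $1/2$ for sites and $1$ for clients. This raises each objective by at most $k/n$. With this convention, the swap increases the cost of no site, and it lowers the fraction of uncovered clients by at least $8\epsilon$. Its true gain is therefore at least $8\epsilon/4-k/n>\epsilon$. So every $\epsilon$-local optimum contains $R$, which proves (5).

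Let $\mathrm{kl}$ denote the relative entropy between Bernoulli laws. We use the standard bounds

$$s\log\frac1t-\log2\ \le\ \mathrm{kl}(s,t)\ \le\ \frac{(s-t)^2}{t(1-t)}.$$

The upper bound shows that $\mathrm{kl}(q_0,q_1)$ and $\mathrm{kl}(q_1,q_0)$ are at most $\kappa=3200\,k\epsilon^2$. Adding a site $y$ to $R$ only changes the law of the distances between $y$ and the clients. By the chain rule, each such distance that is read contributes at most $\kappa$ to the relative entropy between the two runs.

### E.2 Proof of (a)

If $m>\sqrt n$, the bound holds because $\epsilon^{-2}\le n^{1/3}$. Assume $m\le\sqrt n$. Let $A_y$ be the event that site $y$ is one of the selected points or belongs to the output. Some site $y$ has $\mathbb P_\emptyset(A_y)\le(m+k)/N\le5/\sqrt n$, whereas $\mathbb P_{\{y\}}(A_y)\ge0.9$ by (5).

Stop the algorithm as soon as it selects $y$, before it reads any further distance. The stopped run determines $A_y$ and reads at most $m$ distances between $y$ and clients. The data processing inequality gives

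$$m\kappa\ge0.9\log(\sqrt n/5)-\log2.$$

Hence $m\ge c_1k^{-1}\epsilon^{-2}\log n$, for an absolute constant $c_1$ that does not depend on $c$. ∎

### E.3 Proof of (b)

We adapt the argument of Kalyanakrishnan et al. (2012) for subset selection. Suppose that the algorithm reads at most $r$ distances in expectation on every instance. Draw a uniform set $R'$ of $k-1$ sites and a uniform site $y\notin R'$. Let $A$ be the event that $R'\subseteq\mathcal M$ and $y\notin\mathcal M$. We compare two experiments.

In the first, the instance follows $\mathbb P_{R'}$. Given $R'$, the site $y$ is independent of the run. So $A$ has probability at least $1-2\delta-k/(N-k+1)\ge3/4$. The expected number of distances read between $y$ and clients is at most $r/(N-k+1)$.

In the second, the instance follows $\mathbb P_R$ with $R=R'\cup\{y\}$. Given $R$, the site $y$ is uniform in $R$ and independent of the run. The event $A$ says that $R\setminus\mathcal M=\{y\}$, so its probability is at most $2\delta/k$ by (5).

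The chain rule and data processing now give

$$\frac{\kappa\,r}{N-k+1}\ \ge\ \frac34\log\frac{k}{2\delta}-\log2\ \ge\ \frac14\log\frac k\delta,$$

where the last step uses $k/\delta\ge20$. This proves (b). ∎

### E.4 Proof of (c)

For $k<20$, the result follows from (a). Let $k\ge20$. By (a), we already know that $m\ge c_1c^{-2}k\log n$. Suppose that $m\le c_2\epsilon^{-2}\log n$ for a small absolute constant $c_2$. We show that, with probability at least $1/2$, no local optimum of $\widehat{\mathcal L}$ is an $\epsilon$-local optimum.

**The instance.** Set

$$K=k-1,\quad \ell=\lfloor\tfrac14\log_2n\rfloor,\quad w=\Big\lfloor\frac{n}{100kK\ell}\Big\rfloor,\quad \rho=\frac{K\ell w}{n}\in\Big[\frac1{200k},\frac1{100k}\Big].$$

Take the following disjoint sets of points.

- *Cells* $\Gamma_{ije}$ of $w$ points, for $1\le i\le K$, $1\le j\le\ell$ and $e\in\{0,1\}$. Let $\Gamma_i=\bigcup_{j,e}\Gamma_{ije}$ and $\Gamma=\bigcup_i\Gamma_i$, so that $P(\Gamma)=2\rho$.
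- *Blocks* $V_1,\dots,V_K$ of $10\rho n$ points each, and a block $V_0$ of $\lfloor(\rho-5\epsilon)n\rfloor$ points.
- A *site* $f_{i,v}$ of *type* $i$ for each $1\le i\le K$ and $v\in\{0,1\}^\ell$. It is at distance $1/2$ from $V_i$ and from the cells $\Gamma_{ijv_j}$, $1\le j\le\ell$, which it *covers*.
- A site $y_0$ of type $0$, at distance $3/4$ from $V_0$, and a site $y_1$ with no type, at distance $3/4$ from $\Gamma$.

This uses fewer than $n$ points. Add points to reach $n$, and set all remaining distances to $1$.

**A likely event.** Let $U=\sum_{i,j}\min_e\widehat P(\Gamma_{ije})$, and consider three conditions.

- **(E1)** The batch points are distinct, and none is a site.
- **(E2)** $\widehat P(\Gamma)\le3\rho$ and $\rho/2\le\widehat P(V_0)\le2\rho$. For all $i\ge1$, $\widehat P(V_i)\ge8\rho$ and $\widehat P(\Gamma_i)\le\rho/5$.
- **(E3)** $\widehat P(V_0)>U$.

Condition (E1) fails with probability at most $m(m+K2^\ell+2)/n$. This is small because $m\le n^{1/3}\log n$ and $K2^\ell\le n^{5/12}$.

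We have $P(\Gamma_i)\le\rho/9$, $\rho-6\epsilon\le P(V_0)\le\rho$ and $\epsilon\le200c\rho$. By Chernoff bounds, (E2) fails with probability $\mathcal O(k)e^{-\Omega(m\rho)}$. This is small because $m\rho\ge c_1\log n/(200c^2)$.

For (E3), let $Y=m\widehat P(\Gamma_{ij0})-m\widehat P(\Gamma_{ij1})$. It is a sum of $m$ independent symmetric variables in $\{-1,0,1\}$, with $\mathbb EY^2=\nu:=2m\rho/(K\ell)$ and $\mathbb EY^4\le\nu+3\nu^2$. Hölder's inequality gives

$$\mathbb E|Y|\ge\frac{\nu}{\sqrt{1+3\nu}}\ge\tfrac12\min(\nu,\sqrt\nu).$$

Since $\min(s,t)=(s+t-|s-t|)/2$, it follows that

$$\mathbb EU\le\rho-\theta,\qquad\theta=\min\Big(\frac\rho2,\sqrt{\frac{K\ell\rho}{8m}}\Big).$$

As $K\rho\ge1/400$, we have $\theta\ge12\epsilon$ when $c$ and $c_2$ are small. So $Z=\widehat P(V_0)-U$ has mean at least $\theta/2$.

Redrawing one batch point changes $Z$ by at most $2/m$. It changes nothing unless the old or the new point lies in $\Gamma\cup V_0$, which has probability at most $6\rho$. The Efron–Stein inequality thus gives $\operatorname{Var}Z\le12\rho/m$. By Chebyshev's inequality,

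$$\mathbb P(Z\le0)\le\frac{48\rho}{m\theta^2}=\max\Big(\frac{192}{m\rho},\frac{384}{K\ell}\Big).$$

For $c$ small enough, the three conditions hold together with probability at least $1/2$.

**Local optima of the batch.** Assume (E1)–(E3), and let $\mathcal M$ be a local optimum of $\widehat{\mathcal L}$. We determine its form in three steps.

*All medoids are sites.* Suppose that $t\ge1$ of them are not. Then at least $t$ of the $k$ types are absent, so some absent type $i$ has at most one medoid in $V_i$. Swap a non-site medoid for a site of type $i$. By (E1), the removal costs at most $1/m$. The insertion saves at least $(m\rho/2-1)/(4m)>1/m$, a contradiction.

*Every type $i\ge1$ is present.* Since $k>K$, some medoid is $y_0$, is $y_1$, or shares its type with another medoid. Removing it costs at most $\max(\widehat P(V_0)/4,\widehat P(\Gamma)/2)\le3\rho/2$. Inserting a site of an absent type $i\ge1$ would save at least $\widehat P(V_i)/2\ge4\rho$.

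*The one remaining medoid is $y_0$.* If it is a second site of type $i\ge1$, replacing it by $y_0$ costs at most $\widehat P(\Gamma_i)/2\le\rho/10$ and saves $\widehat P(V_0)/4\ge\rho/8$, a contradiction. Suppose instead that it is $y_1$. In each pair $(\Gamma_{ij0},\Gamma_{ij1})$, the medoid $f_{i,v}$ must cover a cell of largest batch mass, since otherwise flipping $v_j$ would be an improving swap. The uncovered cells therefore have batch mass $U$. Replacing $y_1$ by $y_0$ decreases $\widehat{\mathcal L}$ by $(\widehat P(V_0)-U)/4>0$, again a contradiction.

**The missed swap.** The set $\mathcal M$ thus consists of $y_0$ and one site of each type $i\ge1$. Exactly one cell of each pair is uncovered, so the uncovered cells have true mass $\rho$. When $y_0$ is replaced by $y_1$, the changes in cost of these two points cancel, and

$$\mathcal L(\mathcal M)-\mathcal L(\mathcal M^{y_0,y_1})=\frac{\rho-P(V_0)}{4}\ge\frac{5\epsilon}{4}>\epsilon.$$

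Hence OneBatchPAM fails with probability at least $1/2>\delta$. This contradiction shows that $m>c_2\epsilon^{-2}\log n$. ∎
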